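\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\X}{\mathbb{X}}

\title{A short proof of Harris recurrence and of the convergence of spiking patterns for a single stochastic Hodgkin-Huxley neuron with constant signal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider one Hodgkin-Huxley neuron, with Izhikevich's constants, whose input is a constant signal $\vartheta>0$ plus the increments of an Ornstein-Uhlenbeck process with back-driving force $\tau>0$ and volatility $\sigma>0$. H\"opfner proved that the empirical distribution functions of $L$ successive interspike times converge uniformly, almost surely, from every starting point. We give a short and self-contained proof of this theorem, and of the positive Harris recurrence on which it rests. Ergodicity is obtained by prescribing the membrane potential and linearizing at a constant value. The theorem on interspike times then follows from Birkhoff's theorem, applied to a bounded function. Lie brackets, numerical verifications and Nummelin splitting are not needed.
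\end{abstract}

\noindent\textbf{MSC2020:} Primary 60J25; Secondary 60F15, 60G55.

\section{Introduction}

Laws of large numbers for stochastic Hodgkin-Huxley neurons meet two obstacles: one Brownian motion drives five variables, and interspike times need not be independent. H\"opfner, L\"ocherbach and Thieullen \cite{HLT-16a,HLT-16,HLT-17} overcome both for periodic signals. They check a weak H\"ormander condition through Lie brackets and a numerically evaluated determinant, and obtain local transition densities. A localized support theorem and a Lyapunov function lead from there to positive Harris recurrence, and Nummelin splitting gives a Glivenko-Cantelli theorem for single interspike times. Holbach \cite{Hol-20} condenses the proof of Harris recurrence and extends it to a larger class of systems, again under a H\"ormander condition.

H\"opfner \cite{Hoe-23} studies constant signals. His Theorem~3.1, on positive Harris recurrence, is deduced from \cite{HLT-16,HLT-17}. His main limit theorem, Theorem~3.5, is a Glivenko-Cantelli theorem for $L$-tuples of successive interspike times. Its proof cuts the trajectory into life cycles on an extended probability space, and sorts the contributions of the cycles into subfamilies of independent variables. The number of subfamilies depends on the argument of the distribution function.

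Our purpose is to prove both theorems directly from the equations, for all parameter values and all starting points. No result from the papers above is used.

The first ingredient is the voltage clamp. Every continuous course of the membrane potential is produced by some path of the noise. When the potential is held constant, the three gating variables relax exponentially, and for a suitable constant their rates are distinct. Non-degeneracy of the system then reduces to the linear independence of exponential functions.

The second ingredient concerns spike times, which are defined recursively and so depend on the time at which the recursion starts. This dependence ends at the first sufficiently long pause. The spike train therefore agrees eventually with a stationary point process, and we can count patterns in unit time intervals instead of life cycles.

The general devices that we combine are known. Control towards a steady state of the gating variables appears in \cite{HLT-16a}, and our moment bound plays the role of the Lyapunov function there. Linearizing the ionic currents at a fixed potential is classical in electrophysiology \cite{HH-52}. The passage from a surjective derivative to a minorization follows Shirikyan \cite{Shi-17} and Raqu\'epas \cite{Raq-19}, who build on \cite{AKSS-07}. The passage from a lower bound to convergence is the argument of Lasota and Yorke \cite{LY-82}. Our pauses are renovating events in the sense of Borovkov \cite{BF-92}, and the limit law is a Palm distribution \cite{DV-08}. These arguments are all written out below. Apart from basic facts on ordinary differential equations and Brownian motion, we quote only the implicit function theorem and the theorems of Krylov-Bogoliubov and of Birkhoff. We do not treat periodic signals, nor the circuits which \cite{Hoe-23} studies by simulation.

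Section~\ref{sect:det} contains two deterministic lemmas on the voltage clamp. Section~\ref{sect:stoch} proves Harris recurrence and states the theorem on spiking patterns, whose proof occupies the appendix Section~\ref{sect:app}.

\section{Deterministic Hodgkin-Huxley model under voltage clamp}\label{sect:det}

Fix $\vartheta,\tau,\sigma>0$. For a continuous function $w$ with $w_0=0$, consider the system
\begin{equation}\label{HH}
\left\{
\begin{aligned}
dV_t&=\vartheta\,dt+dX_t-F(V_t,n_t,m_t,h_t)\,dt,\\
dj_t&=[\alpha_j(V_t)(1-j_t)-\beta_j(V_t)j_t]\,dt,\qquad j\in\{n,m,h\},\\
dX_t&=-\tau X_t\,dt+\sigma\,dw_t
\end{aligned}\right.
\end{equation}
in integrated form, for $\X=(V,n,m,h,X)$ starting from $x\in E:=\R\times[0,1]^3\times\R$. The coefficients are those of \cite{Izh-07,Hoe-23}:
\[
F(v,n,m,h)=36n^4(v+12)+120m^3h(v-120)+0.3(v-10.6),
\]
\begin{align*}
\alpha_n(v)&=\frac{0.1-0.01v}{e^{1-0.1v}-1}, &
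\alpha_m(v)&=\frac{2.5-0.1v}{e^{2.5-0.1v}-1}, &
\alpha_h(v)&=0.07e^{-v/20},\\
\beta_n(v)&=0.125e^{-v/80}, &
\beta_m(v)&=4e^{-v/18}, &
\beta_h(v)&=\frac{1}{e^{3-0.1v}+1}.
\end{align*}
The singularities are removable, and all six rates are positive and real analytic on $\R$. Put
\[
\lambda_j:=\alpha_j+\beta_j,\qquad j_\infty:=\alpha_j/\lambda_j,\qquad
F_\infty(v):=F(v,n_\infty(v),m_\infty(v),h_\infty(v)).
\]
The gating equations read $\dot j=\lambda_j(V)(j_\infty(V)-j)$, so the gating variables stay in $[0,1]$. The formulas for the rates give
\begin{equation}\label{limits}
(n_\infty,m_\infty,h_\infty)(v)\longrightarrow
\begin{cases}(0,0,1),& v\to-\infty,\\ (1,1,0),& v\to+\infty.\end{cases}
\end{equation}
Moreover
\begin{equation}\label{linear}
F=gv-f,\quad\text{where $g\ge0.3$ and $f$ are bounded functions of $(n,m,h)\in[0,1]^3$.}
\end{equation}
Thus $Z:=V-X$ solves $\dot Z=\vartheta-F=-gZ+(\vartheta+f-gX)$. With a constant $c$ independent of $x$ and $w$, this gives
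\begin{equation}\label{Zbound}
|Z_t|\le e^{-0.3t}|Z_0|+c\int_0^te^{-0.3(t-s)}(1+|X_s|)\,ds .
\end{equation}

Subtracting $\sigma w$ from $V$ and $X$ turns \eqref{HH} into an ordinary differential equation whose right hand side is smooth in the state and in $w_t$. Its solution does not explode, by \eqref{Zbound}. Let $\Omega_T$ be the Banach space of continuous functions on $[0,T]$ that vanish at $0$. By differentiable dependence on parameters, $(x,w)\mapsto(\X_t)_{t\le T}$ is of class $C^1$ on $E\times\Omega_T$. We write $\Phi_T(x,w):=\X_T$.

Given $x$, we may \emph{prescribe} $V$ to be any continuous function with the correct initial value. Indeed, solve the gating equations, which are then linear, integrate $\dot Z=\vartheta-F$, and put
\begin{equation}\label{clamp}
X:=V-Z,\qquad \sigma w_t:=X_t-X_0+\tau\int_0^tX_s\,ds .
\end{equation}
The result is the solution of \eqref{HH} driven by this $w$.

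\begin{lemma}\label{lem:reach}
For all $x\in E$, $v\in\R$ and $T>1$, there is $w\in\Omega_T$ such that the solution starting from $x$ satisfies
\[
V_T=v,\qquad X_T=0,\qquad |j_t-j_\infty(v)|\le e^{-\lambda_j(v)(t-1)}\quad\text{for } 1\le t\le T,\ j\in\{n,m,h\}.
\]
\end{lemma}

\begin{proof}
Prescribe $V_t=v+(1-t)^+(V_0-v+at)$ with $a\in\R$. Then $V\equiv v$ on $[1,T]$, which gives the bound on the gating variables for every $a$. By \eqref{linear},
\[
X_T=v-Z_0-\vartheta T+\int_0^TF\,dt=a\int_0^1g(n_t,m_t,h_t)\,t(1-t)\,dt+O(1),\qquad |a|\to\infty.
\]
So the continuous function $a\mapsto X_T$ tends to $\pm\infty$ as $a\to\pm\infty$, and has a zero.
\end{proof}

\begin{lemma}\label{lem:rank}
There is a point $x^*=(v^*,n_\infty(v^*),m_\infty(v^*),h_\infty(v^*),0)$ such that for every $T>0$, the derivative $D_w\Phi_T(x^*,w^*):\Omega_T\to\R^5$ is onto at some $w^*\in\Omega_T$.
\end{lemma}

\begin{proof}
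1) As $v\to-\infty$, the functions $\lambda_n,\lambda_m,\lambda_h$ are of exact order $e^{|v|/80},e^{|v|/18},e^{|v|/20}$, so no two of them are identical. By \eqref{limits} and \eqref{linear}, none of $n_\infty,m_\infty,h_\infty,F_\infty$ is constant. Since a nonzero analytic function has isolated zeros, we can choose $v^*$ at which
\begin{equation}\label{generic}
\lambda_n,\lambda_m,\lambda_h\ \text{ are distinct},\qquad n_\infty',m_\infty',h_\infty',F_\infty'\ \text{ are nonzero}.
\end{equation}

2) Start from $x^*$ and prescribe $V=v^*+\varepsilon u$, where $u\in\Omega_T$. The path $w^\varepsilon\in\Omega_T$ given by \eqref{clamp} is differentiable in $\varepsilon$. For $\varepsilon=0$ the gating variables are constant, and $w^*:=w^0$ does not depend on $u$. Write $\delta$ for the derivative in $\varepsilon$ at $0$. With all coefficients evaluated at $x^*$,
\[
\frac{d}{dt}\delta j=\lambda_j(j_\infty'u-\delta j),\qquad
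\frac{d}{dt}\delta Z=-\partial_vF\,u-\sum_j\partial_jF\,\delta j .
\]
Since $F_\infty'=\partial_vF+\sum_j\partial_jF\,j_\infty'$, we obtain
\[
\delta V_T=u_T,\qquad
\delta j_T=\lambda_jj_\infty'\int_0^Te^{-\lambda_j(T-t)}u_t\,dt,\qquad
\delta Z_T-\sum_j\frac{\partial_jF}{\lambda_j}\,\delta j_T=-F_\infty'\int_0^Tu_t\,dt .
\]
By \eqref{generic}, these five functionals of $u$ are nonzero multiples of a point mass at $T$ and of four exponential densities with distinct exponents $\lambda_n,\lambda_m,\lambda_h,0$. Hence they are linearly independent. They are linear combinations of the five components of $\delta\X_T$, so $u\mapsto\delta\X_T=D_w\Phi_T(x^*,w^*)\,\delta w$ is onto.
\end{proof}

\section{The stochastic neuron with constant signal}\label{sect:stoch}

Now let $w$ in \eqref{HH} be a standard Brownian motion $W$. Then $X$ is an Ornstein-Uhlenbeck process, and $\X$ is the Markov process on $E$ studied in \cite{Hoe-23}. Write $(P_t)_{t\ge0}$ for its semigroup, $Q_x$ for its law when started from $x$, and $S_t$ for the time shift on paths. `Almost surely' without further qualification means $Q_x$-almost surely for every $x\in E$.

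Solutions depend continuously on $x$, so $(P_t)$ is Feller. They depend continuously on $w$, and Wiener measure charges all nonempty open subsets of $\Omega_T$. Hence
\begin{equation}\label{support}
Q_x(U)>0\quad\text{if $U\subset C([0,T],E)$ is open and contains a solution of \eqref{HH} starting from $x$.}
\end{equation}

\subsection{Positive Harris recurrence}

A Markov chain is positive Harris recurrent if it has an invariant probability and, from every starting point, almost surely visits each set of positive invariant measure infinitely often. In continuous time, each such set must have infinite occupation time. Assertions a)--d) below are Theorem~3.1 of \cite{Hoe-23}. We write $\|\cdot\|$ for the total variation norm.

\begin{theorem}\label{theo:harris}
For all $\vartheta,\tau,\sigma>0$, there is an invariant probability $\mu$ such that
\begin{equation}\label{TV}
\lim_{t\to\infty}\|P_t(x,\cdot)-\mu\|=0\qquad\text{for every }x\in E .
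\end{equation}
For every $T>0$, positive Harris recurrence holds for
\begin{enumerate}[a)]
\item the process $(\X_t)_{t\ge0}$,
\item the grid chain $(\X_{kT})_{k\ge0}$,
\item the chain of path segments $(\X_{[kT,(k+1)T]})_{k\ge0}$ in $C([0,T],E)$.
\item Moreover, $P_T(x,\cdot)\ge\alpha\nu$ for all $x$ in some open set $C$ with $\mu(C)>0$, where $\nu$ is a probability on $E$ and $\alpha\in(0,1)$.
\end{enumerate}
\end{theorem}

\begin{proof}
1) \emph{Minorization.} Take $x^*$, an interior point of $E$, and $w^*$ from Lemma~\ref{lem:rank}. Smooth functions are dense in $\Omega_T$, so there are smooth $e_1,\dots,e_5\in\Omega_T$ which $D_w\Phi_T(x^*,w^*)$ maps to a basis of $\R^5$. We may assume that $\dot e_1,\dots,\dot e_5$ are orthonormal in $L^2[0,T]$. Decompose every $w\in\Omega_T$ as
\[
w=a\cdot e+z,\qquad a_i:=\int_0^T\dot e_i\,dw=\dot e_i(T)w_T-\int_0^T\ddot e_i\,w\,dt .
\]
The coordinates $a$ and $z$ are continuous linear functions of $w$. Under Wiener measure, $a$ has the standard normal density $\gamma$ on $\R^5$ and is independent of $z$.

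By the implicit function theorem, the equation $\Phi_T(x,a\cdot e+z)=y$ has a $C^1$ solution $a=\psi(x,z,y)$ on a product $C\times O\times B$ of open neighbourhoods of $x^*$, $z(w^*)$ and $\Phi_T(x^*,w^*)$. The equation shows that $\psi(x,z,\cdot)$ is injective with invertible derivative. After shrinking the neighbourhoods, $\gamma(\psi)|\det D_y\psi|\ge c_0>0$. Conditioning on $z$ and changing variables, we get for $x\in C$ and Borel sets $\Gamma\subset B$
\[
P_T(x,\Gamma)\ \ge\ c_0\,\mathbb P(z(W)\in O)\,\mathrm{Leb}(\Gamma).
\]
The probability on the right is positive, since $\{w:z(w)\in O\}$ is open and contains $w^*$. This is the lower bound in d), with $\nu$ uniform on $B$. Also, Lemma~\ref{lem:reach} with $v=v^*$ and \eqref{support} give a time $t_0$ such that
\begin{equation}\label{access}
P_{t_0}(x,C)>0\qquad\text{for all }x\in E .
\end{equation}

2) \emph{Tightness.} We have $E_x|X_t|\le e^{-\tau t}|X_0|+\sigma/\sqrt{2\tau}$. By \eqref{Zbound}, $E_x|\X_t|$ is bounded in $t$, and its limit superior as $t\to\infty$ is bounded uniformly in $x$. A Feller semigroup with a tight orbit has an invariant probability (Krylov-Bogoliubov); call it $\mu$. Integrating \eqref{access} gives $\mu(C)>0$, which completes d). By Markov's inequality and Fatou's lemma, there is a compact $K\subset E$ such that every initial law $\rho$ satisfies $\rho P_t(K)\ge\frac12$ for all large $t$.

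3) \emph{Convergence.} The function in \eqref{access} is lower semicontinuous by the Feller property, so it has a minimum $\beta>0$ on $K$. Put $\varepsilon:=\alpha\beta/2$. Passing through $K$ and then through $C$, we see that every initial law $\rho$ satisfies $\rho P_s\ge\varepsilon\nu$ for all large $s$. Given two laws $\rho,\rho'$, there are therefore a time $s$ and laws $\rho_1,\rho_1'$ with
\[
\rho P_s=\varepsilon\nu+(1-\varepsilon)\rho_1,\qquad \rho'P_s=\varepsilon\nu+(1-\varepsilon)\rho_1' .
\]
Hence the finite number $D:=\sup_{\rho,\rho'}\limsup_{t\to\infty}\|\rho P_t-\rho'P_t\|$ satisfies $D\le(1-\varepsilon)D$. So $D=0$, and \eqref{TV} follows.

4) \emph{Recurrence.} Let $Q_\mu$ be the law of the stationary process, indexed by $t\in\R$. By \eqref{TV} and the Markov property it is mixing, hence ergodic under $S_T$. If an event $A$ depends only on the path on $[0,\infty)$, then
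\begin{equation}\label{transfer}
S_T^{-1}A=A\quad\Longrightarrow\quad
Q_x(A)=\lim_{k\to\infty}\int P_{kT}(x,dy)\,Q_y(A)=Q_\mu(A)\quad\text{for all }x\in E .
\end{equation}
For bounded measurable $\varphi$ on $C([0,T],E)$, Birkhoff's theorem and \eqref{transfer} thus give
\[
\frac1k\sum_{i=0}^{k-1}\varphi(\X_{[iT,(i+1)T]})\longrightarrow E_\mu\,\varphi(\X_{[0,T]})\qquad\text{almost surely.}
\]
The choices $\varphi(\omega)=\int_0^T1_\Gamma(\omega_t)\,dt$ and $\varphi(\omega)=1_\Gamma(\omega_0)$ prove a) and b). Indicator functions $\varphi$ prove c), because after an arbitrary initial segment $\omega$ the process continues with law $Q_{\omega_T}$.
\end{proof}

\subsection{Spike times and spiking patterns}

Fix $\delta_0>0$. As in \cite{Hoe-23}, the spike times $\tau_1,\tau_2,\dots$ are given by $\sigma_0:=0$ and
\begin{equation}\label{spikes}
\tau_k:=\inf\{t>\sigma_{k-1}:m_t>h_t\},\qquad
\sigma_k:=\inf\{t>\tau_k+\delta_0:m_t<h_t\},\qquad k\ge1,
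\end{equation}
with $\inf\emptyset=\infty$. They are at least $\delta_0$ apart. For $L,M\in\N$ and Borel sets $B\subset[0,\infty)^L$, put
\[
\widehat G_M(B):=\frac1M\sum_{k=1}^M1_B(\tau_{k+1}-\tau_k,\dots,\tau_{k+L}-\tau_{k+L-1}),
\]
and write $[0,v]:=\prod_{i=1}^L[0,v_i]$. The following is Theorem~3.5 of \cite{Hoe-23}.

\begin{theorem}\label{theo:main}
Let $\vartheta,\tau,\sigma,\delta_0>0$ and $L\in\N$. There is a probability $G$ concentrated on $[\delta_0,\infty)^L$ such that for every $x\in E$, $Q_x$-almost surely, all spike times are finite and
\begin{equation}\label{GC}
\lim_{M\to\infty}\ \sup_{v\in[0,\infty)^L}\big|\widehat G_M([0,v])-G([0,v])\big|=0 .
\end{equation}
\end{theorem}

\section{Appendix: proof of Theorem~\ref{theo:main}}\label{sect:app}

Let $\Pi^s$ be the set of finite spike times obtained when the recursion \eqref{spikes} starts from $\sigma_0:=s$. The spike train of the theorem is $\Pi^0$. Call an integer $r$ a \emph{reset} if $m<h$ throughout $[r-\delta_0,r]$.

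\begin{lemma}\label{lem:reset}
If $r$ is a reset and $s\le r$, then $\Pi^s\cap[r,\infty)=\Pi^r$.
\end{lemma}

\begin{proof}
Run the recursion from $s$. At spike times we have $m\ge h$, so none lies in $[r-\delta_0,r]$. Let $k\ge0$ be the number of spikes before $r$. Then $\sigma_k\le r$: this is clear for $k=0$, and otherwise follows from $r>\tau_k+\delta_0$ and $m_r<h_r$. Since $\sigma_k\le r<\tau_{k+1}$, we have $\tau_{k+1}=\inf\{t>r:m_t>h_t\}$. This is the first step of the recursion started from $r$, and all later steps then agree.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:main}]
In steps 1)--3) we work under $Q_\mu$, which is ergodic under $S_1$.

1) \emph{Resets and spikes recur.} By \eqref{limits}, there is $v$ with $m_\infty(v)<h_\infty(v)$. For $T$ large, independently of $x$, the path in Lemma~\ref{lem:reach} has $m<h$ on $[T-\delta_0,T]$. By \eqref{support} and stationarity, $Q_\mu(0\text{ is a reset})>0$. A value $v$ with $m_\infty(v)>h_\infty(v)$ gives $Q_\mu(m_0>h_0)>0$ in the same way. By ergodicity, $Q_\mu$-almost surely there are arbitrarily large resets and arbitrarily large times with $m>h$. In particular, every $\Pi^s$ is infinite.

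2) \emph{Counting patterns.} Let $\Pi$ be the union of the sets $\Pi^r$ over all resets $r\in\mathbb Z$. This definition commutes with the unit shift: $\Pi\circ S_1=\Pi-1$. By Lemma~\ref{lem:reset}, $\Pi\cap[r,\infty)=\Pi^r$ for every reset $r$. So the points of $\Pi$ are at least $\delta_0$ apart, and $\Pi$ agrees with $\Pi^0$ from the first positive reset on.

Let $Y(B)$ be the number of points of $\Pi\cap(0,1]$ for which the next $L$ gaps of $\Pi$ form a vector in $B$. Then $Y(B)\le1+1/\delta_0$, and $\Lambda(B):=E_\mu Y(B)$ is a finite measure concentrated on $[\delta_0,\infty)^L$. Its total mass $\kappa=E_\mu\#(\Pi\cap(0,1])$ is positive, since otherwise stationarity would force $\Pi$ to be empty. Put $G:=\Lambda/\kappa$. By Birkhoff's theorem,
\[
\frac1k\sum_{i=0}^{k-1}Y(B)\circ S_i\longrightarrow\Lambda(B)\qquad Q_\mu\text{-almost surely.}
\]
The sum counts the points of $\Pi\cap(0,k]$ whose pattern lies in $B$. For $k=\lceil\tau_M\rceil$, it differs from $M\widehat G_M(B)$ by an amount that stays bounded as $M\to\infty$. Hence $M\widehat G_M(B)/\lceil\tau_M\rceil\to\Lambda(B)$. Dividing by the same relation for the whole space, we get for every Borel set $B$
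\begin{equation}\label{setwise}
\widehat G_M(B)\longrightarrow G(B)\qquad Q_\mu\text{-almost surely.}
\end{equation}

3) \emph{Uniformity.} We use the classical bracketing argument. Fix $N\in\N$. For a marginal of $G$, let $q_\ell$ be the lower $\ell/N$-quantile, $0<\ell<N$, and put $q_0:=0$, $q_N:=\infty$. Every interval $[0,t]$ lies between $[0,q_\ell]$ and $[0,q_{\ell+1})$ for some $\ell$, and these two sets differ in mass by at most $1/N$. Taking products yields finitely many boxes such that every $[0,v]$ lies between two of them which differ in $G$-measure by at most $L/N$. By \eqref{setwise} for these boxes, the supremum in \eqref{GC} has limit superior at most $L/N$. Thus \eqref{GC} holds $Q_\mu$-almost surely.

4) \emph{Arbitrary starting points.} Let $A$ be the event that there are arbitrarily large resets, $\Pi^0$ is infinite, and \eqref{GC} holds. It depends only on the path on $[0,\infty)$, and $Q_\mu(A)=1$. On paths with arbitrarily large resets, $\Pi^0$ and $\Pi^1$ differ in finitely many points by Lemma~\ref{lem:reset}, and such a change does not affect \eqref{GC}. So $S_1^{-1}A=A$, and \eqref{transfer} gives $Q_x(A)=1$ for every $x\in E$.
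\end{proof}

\begin{remark}
The limit $G$ is the law of $L$ successive gaps under the Palm distribution of $\Pi$. Steps 2) and 4) remain valid when $1_B$ is replaced by any bounded measurable function $\varphi$, and give $\int\varphi\,d\widehat G_M\to\int\varphi\,dG$ almost surely. The renewal argument of \cite[Section~7]{Hoe-23} requires a cut-off factor $1_{[0,v]}$ at this point.
\end{remark}

\end{document}
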